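\documentclass[11pt,reqno]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}[mythm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Pk}{\mathcal{P}_{\mathcal{K}}}
\newcommand{\Gs}{G_\star}
\newcommand{\xd}{x^\dagger}
\newcommand{\ve}{\varepsilon}

\title{Cauchy--Schwarz Gives a Short Proof of the Linear Rate of Group-PGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Tang and Xu for projected gradient descent with random group actions, for convex and nonconvex constraints. The proof averages the nearest-point inequality and applies a weighted Cauchy--Schwarz inequality. It needs no theory of projections onto cones, and it bounds the root mean square error with the constants previously obtained for the mean error. We also correct a normalization and an index in the printed statement, and show by example that both corrections are necessary.
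\end{abstract}

\section{Introduction}

We study the recovery of a signal $\xd\in\R^d$ from linear measurements
\begin{equation}
    b=A\xd+w,\qquad 0\neq A\in\R^{m\times d},
\end{equation}
where $w$ is noise and $\xd$ is known to lie in a closed set $\cK$. With $f(x):=\frac12\|Ax-b\|_2^2$, projected gradient descent is the iteration
\begin{equation}
    x_{k+1}=\Pk[x_k-\eta\nabla f(x_k)], \tag{PGD}
\end{equation}
where $\Pk$ returns a nearest point of $\cK$, with ties broken by any fixed rule. After each step the error lies in the cone
\begin{equation}
    \cC:=\{a(x-\xd): a\ge0,\ x\in\cK\}.
\end{equation}
Linear rates can therefore be obtained from strong convexity in restricted directions \citep{agarwal2012}. \citet{oymak2018} bounded the rate of PGD through the values of the form $u^T(I-\eta A^TA)v$ on this cone. For stochastic gradients, \citet{nguyen2017} proved linear rates under sparsity constraints, and \citet{tang2020} did so for noiseless constrained least squares.

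More recently, \citet[Theorem 3.1]{tangxu2025} analyzed Group-PGD, which evaluates each gradient at a randomly transformed iterate. Their theorem asks for restricted strong convexity only on average over the transformations. Their proof, the only one we know, has two stages. The first imports three projection lemmas \citep[Lemmas 6.2--6.4 of the arXiv version]{oymak2018} to translate $\cK$, to compare the projection onto it with the projection onto $\cC$, and to write the length of the latter as a supremum. The second isolates the length of the unprojected error, applies Jensen's inequality conditionally, expands the square, and estimates the resulting $\eta^2$ term.

In this note we replace each stage by one elementary inequality. The first is the nearest-point inequality of Lemma~\ref{lem}, which is classical. Its convex case is the variational inequality for projections. Its nonconvex case starts the analysis of hard thresholding by \citet{foucart2012}; see also \citet[Lemma 8.2]{plan2017}. Tracking the mean square error is also standard, as in \citet{strohmer2009}. Our observation is that the expectation should be taken at once, while the inequality is still bilinear in two successive errors. It then contains a semi-inner product of random vectors, and the hypothesis of the theorem is exactly a bound on the associated seminorm. Cauchy--Schwarz does the rest.

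\section{Staying off the cone: Group-PGD and the nearest-point inequality}

Let a group $G$ act on $\R^d$ by orthogonal matrices $T_g$, for instance by cyclic shifts of the pixels. Put $A_g:=AT_g$ and $L:=\|A^TA\|$, so that $\|A_g^TA_g\|=L$ for every $g$. Fix a finite nonempty set $\Gs\subseteq G$, and draw $g_0,g_1,\dots$ from it independently and uniformly. The algorithm of \citet{tangxu2025} is
\begin{equation}
    x_{k+1}=\Pk[x_k-\eta T_{g_k}^{-1}\nabla f(T_{g_k}x_k)]
           =\Pk[x_k-\eta A_{g_k}^T(A_{g_k}x_k-b)]. \tag{Group-PGD}
\end{equation}
They take $G$ cyclic and $\Gs$ symmetric and containing the identity; we will not need this. The averaged restricted strong convexity condition, with a constant $\mu_{\Gs}\in[0,L]$, reads
\begin{equation}\label{rsc}
    \frac1{|\Gs|}\sum_{g\in\Gs}\|A_gv\|_2^2\ \ge\ \mu_{\Gs}\|v\|_2^2\qquad\text{for all }v\in\cC.
\end{equation}
(The bound $\mu_{\Gs}\le L$ is automatic unless $\cK=\{\xd\}$.) Set $\kappa_c:=1$ for convex $\cK$ and $\kappa_c:=2$ otherwise. We use only one fact about $\Pk$.

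\begin{mylem}[Nearest-point inequality]\label{lem}
If $\xd+u=\Pk(\xd+z)$, then $\|u\|_2^2\le\kappa_c\,u^Tz$.
\end{mylem}

\begin{proof}
If $0\le t<1$ and $\xd+tu\in\cK$, then $\|u-z\|_2^2\le\|tu-z\|_2^2$, which rearranges to $(1+t)\|u\|_2^2\le2u^Tz$. Take $t=0$ in general, and let $t\uparrow1$ when $\cK$ is convex.
\end{proof}

\section{Main result}

\begin{mythm}\label{thm}
Assume \eqref{rsc}, and run Group-PGD with $\eta=1/L$ from any $x_0\in\xd+\cC$, for example from any $x_0\in\cK$. Then for every $K\ge0$,
\begin{equation}\label{bound}
    \E\|x_K-\xd\|_2\le\big(\E\|x_K-\xd\|_2^2\big)^{\frac12}
    \le\alpha^K\|x_0-\xd\|_2+\frac{\kappa_c(1-\alpha^K)}{L(1-\alpha)}\big(\ve_{\Gs}+\ve_w\|w\|_2\big),
\end{equation}
where $\alpha:=\kappa_c(1-\mu_{\Gs}/L)^{1/2}$ and, with $\mathcal B^d$ the closed unit ball,
\begin{equation}\label{eps}
    \ve_{\Gs}:=\sup_{v\in\cC\cap\mathcal B^d,\ g\in\Gs}v^TA_g^TA(\xd-T_g\xd),\qquad
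    \ve_w:=\sup_{v\in\cC\cap\mathcal B^d,\ g\in\Gs}v^TA_g^T\frac{w}{\|w\|_2}.
\end{equation}
We read $(1-\alpha^K)/(1-\alpha)$ as $K$ if $\alpha=1$, and $\ve_w$ as $0$ if $w=0$.
\end{mythm}

\begin{remark}[The printed statement]\label{rem:printed}
The bound on the mean in \eqref{bound} is Theorem 3.1 of \citet{tangxu2025} in the form that their proof establishes, with the same constants. Their printed statement differs in two places. Section~\ref{sec:ex} shows that each difference makes it false as written.

\emph{Normalization.} Their proof uses \eqref{rsc}. Their printed hypothesis is instead $\|A_{\Gs}v\|_2\ge\nu\|v\|_2$ on $\cC$, where $A_{\Gs}$ stacks the matrices $A_g/|\Gs|$, and their printed rate has $\nu$ in place of our $\mu_{\Gs}$. That hypothesis is equivalent to \eqref{rsc} with $\mu_{\Gs}=|\Gs|\nu^2$, so Theorem~\ref{thm} covers it. The printed rate follows whenever $|\Gs|\nu\ge1$.

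\emph{Index.} They state the right side $B_K$ of \eqref{bound} as a bound for $x_{K+1}$ rather than $x_K$. Since $B_{K+1}-B_K=\alpha^K(B_1-B_0)$, the sequence $(B_K)$ is monotone. So their form also follows from \eqref{bound} whenever $B_K$ improves on the initial error $B_0$.
\end{remark}

\begin{remark}[The starting point]
The condition on $x_0$ is implicit in the original proof, which applies \eqref{rsc} to $x_0-\xd$. For arbitrary $x_0\in\R^d$, the argument below still covers the first step, with $\mu_{\Gs}$ replaced by $0$. Hence \eqref{bound} holds for $K\ge1$ with its first term replaced by $\kappa_c\alpha^{K-1}\|x_0-\xd\|_2$.
\end{remark}

\subsection{The proof of Theorem \ref{thm}}

\begin{proof}
Let $e_k:=x_k-\xd\in\cC$ and $s_k:=(\E\|e_k\|_2^2)^{1/2}$, so that $\E\|e_k\|_2\le s_k$. Step $k$ projects the point $\xd+M_ke_k+r_k$, where
\[
    M_k:=I-\tfrac1LA_{g_k}^TA_{g_k},\qquad
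    r_k:=\tfrac1LA_{g_k}^T\big(A(\xd-T_{g_k}\xd)+w\big).
\]
Here $0\preceq M_k\preceq I$. By \eqref{eps}, $v^Tr_k\le\delta\|v\|_2$ for all $v\in\cC$, where $\delta:=(\ve_{\Gs}+\ve_w\|w\|_2)/L\ge0$. Since $g_k$ is independent of $e_k$, \eqref{rsc} gives $\E[e_k^TM_ke_k]\le(1-\mu_{\Gs}/L)s_k^2$.

Take expectations in Lemma~\ref{lem}, and apply Cauchy--Schwarz to the positive semidefinite form $(u,v)\mapsto\E[u^TM_kv]$ on random vectors:
\begin{align}
    s_{k+1}^2
    &\le\kappa_c\,\E[e_{k+1}^TM_ke_k]+\kappa_c\,\E[e_{k+1}^Tr_k]\notag\\
    &\le\kappa_c\big(\E[e_{k+1}^TM_ke_{k+1}]\big)^{\frac12}\big(\E[e_k^TM_ke_k]\big)^{\frac12}+\kappa_c\delta s_{k+1}\label{cs}\\
    &\le s_{k+1}(\alpha s_k+\kappa_c\delta).\notag
\end{align}
Thus $s_{k+1}\le\alpha s_k+\kappa_c\delta$, and so $s_K\le\alpha^Ks_0+\kappa_c\delta\sum_{j=0}^{K-1}\alpha^j$. This is \eqref{bound}.
\end{proof}

\section{Verification on explicit examples}\label{sec:ex}

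We check the statement on two problems whose iterates can be computed by hand. Neither is needed for the proof.

The first is inpainting, and it shows that the root mean square bound can be exact. Let $A$ keep $m<d$ of the $d$ coordinates, let $\Gs$ consist of all $d$ cyclic shifts, and take $\cK=\R^d$, $w=0$ and $\xd$ constant. Then $L=1$ and $\ve_{\Gs}=0$. Although $A$ has a kernel, \eqref{rsc} holds with $\mu_{\Gs}=m/d$. In one step each coordinate of the error is set to zero with probability $m/d$, and is otherwise unchanged. Hence
\[
    \E\|x_K-\xd\|_2^2=(1-m/d)^K\|x_0-\xd\|_2^2,
\]
and the second inequality in \eqref{bound} is an equality for every $K$.

The second shows that both corrections in Remark~\ref{rem:printed} are necessary. Let $G$ be trivial, $\cK=\R^2$, $\xd=0$ and $A=\operatorname{diag}(1,\frac14)$. Then $L=\kappa_c=1$, $\ve_{\Gs}=0$, $\nu=\frac14$ and $\mu_{\Gs}=\frac1{16}$.
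\begin{itemize}
    \item Take $w=0$ and $x_0=(0,1)^T$. Then $\|x_K\|_2=(15/16)^K$, while the printed rate is $\sqrt{1-\nu}=\sqrt3/2<(15/16)^2$. The bound with that rate fails for every $K\ge1$, under either indexing.
    \item Take $w=(0,1)^T$ and $x_0=0$. Then $B_1=\ve_w=\frac14$, whatever the value of $\alpha$. We have $\|x_1\|_2=\frac14$ and $\|x_2\|_2=\frac{31}{64}$, so $B_1$ bounds the error of $x_1$ but not that of $x_2$.
\end{itemize}

\section{Conclusion}

The convergence bound for Group-PGD follows from the nearest-point inequality and Cauchy--Schwarz, for convex and nonconvex constraints alike, and it holds in root mean square. The argument never projects onto the cone and never estimates the length $\|M_ke_k\|_2$, on which the earlier proof turns.

Avoiding that length also permits longer steps. Theorem~\ref{thm} remains true for any $L>0$ with $L\ge\mu_{\Gs}$ such that $\|A_gv\|_2^2\le L\|v\|_2^2$ for all $g\in\Gs$ and $v\in\cC-\cC$. Indeed, $M_k\succeq0$ was used only in \eqref{cs}. Nonnegativity of $v^TM_kv$ at $v=e_{k+1}-te_k\in\cC-\cC$ already gives
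\[
    2\,\E[e_{k+1}^TM_ke_k]\le t^{-1}\E[e_{k+1}^TM_ke_{k+1}]+t\,\E[e_k^TM_ke_k]\qquad(t>0),
\]
and the infimum over $t$ yields \eqref{cs}. This is an analogue, for general constraint sets, of the restricted smoothness used for sparse models by \citet{nguyen2017}, who obtain a contraction factor of the same form $2\sqrt{1-\mu/L}$.

\end{document}
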